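# Learning Multivariate Latent Tree Structure with Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral quartet tests recover a linear latent tree whose $n$ leaves are vectors in $\mathbb R^d$. When every coordinate carries noise, they need on the order of $d$ samples. This work determines, up to logarithmic factors, when far fewer suffice. For any binary tree with scalar hidden variables and sufficiently large $d$, the sample complexity is $d/\Lambda$, where $\Lambda$ is the largest sum of *fourth* powers of the correlations between one hidden variable and the leaves. Bounds of the same form hold for vector hidden variables. For balanced Gaussian trees with edge correlation $\theta$ in the Kesten–Stigum regime $2\theta^2>1$, we find the sample complexity for all $n$ and $d$. It is $d$ when $2\theta^4\le1$, and
$$d/n^a+d^{(1+a)/(1+2a)}\qquad\text{when }2\theta^4=2^a>1 .$$
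Above this second threshold, the whole tree can be recovered exactly from a sample in which any given quartet is indistinguishable from pure noise. A polynomial-time spectral algorithm attains the optimal rate whenever $n\le d^{8/9}$. It also applies to non-Gaussian models, including large alphabets in which most symbols are never observed.

## 1 Introduction

Latent tree models explain the dependence among many observed variables through a hierarchy of hidden ones. The standard way to learn the hierarchy is to decide how quartets of observed variables are arranged and then assemble the answers [1, 2]. For scalar observations, the number of samples required is tied to the Kesten–Stigum threshold. In the basic models on a binary tree with edge correlation $\theta$, it is polylogarithmic in the number of leaves when $2\theta^2>1$ and polynomial when $2\theta^2<1$ [3, 4, 5].

In many applications an observed variable is a long feature vector or a word from a large vocabulary. Anandkumar, Chaudhuri, Hsu, Kakade, Song and Zhang [6] introduced linear tree models and a spectral quartet test for this setting. Their guarantee depends on the dimension $d$ only through moments such as $\|\mathbb E[\|x_i\|^2x_jx_j^\top]\|$. With unit noise in each coordinate, however, that moment is of order $d$. Later methods for vector and kernel observations also start from estimates of pairwise second moments [7, 8, 9]. For methods that need reliable pairs or quartets, this cost is unavoidable: with $o(d)$ samples, the data at any four leaves can be indistinguishable from noise (Proposition 1).

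This work shows that the tree can often be recovered anyway, and determines how many samples it takes. Directions that cannot be found at any small set of leaves become visible when many leaves are pooled. For arbitrary trees, pooling saves a factor equal to a sum of fourth powers of correlations (Theorems 2 and 3(a)). For balanced trees, put $a=\log_2(2\theta^4)$ and
$$N_\star=\begin{cases}d&\text{if }a\le0,\\ d/n^a+d^{(1+a)/(1+2a)}&\text{if }a>0.\end{cases}$$
Theorems 1 and 3(b) show that, with Gaussian noise, $N_\star$ is the sample complexity throughout the Kesten–Stigum regime, up to logarithmic factors. On large trees the exponent of $d$ is $1$ until $\theta$ reaches $2^{-1/4}\approx0.841$. It then decreases, and tends to $2/3$ as $\theta\to1$. To our knowledge, no guarantee sublinear in $d$ was previously known for these models.

The exponent has a short explanation. In a clade of $m$ leaves, typical correlations are $t=m^{(a-1)/2}$. With $N$ samples, the pooled Gram matrix of the clade has signal $mt$ and noise $\sqrt{md/N}$, so it reveals the clade's root when $N\gg d/m^a$. Regressing a leaf on that root gives a direction whose squared overlap with the leaf's signal is $q=Nt/d$. This overlap tends to zero, but it resolves sibling leaves as long as $Nq^2\gg1$. The two requirements balance at $m=d^{1/(1+2a)}$. The main difficulties are to find the clades without usable pairwise distances, and to prove that no other use of the data does better.

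Several ideas come from earlier work. For a fixed number of views with known dependence structure and proportional dimensions, pooling is known to lower the threshold for recovering a spike, and fourth powers of correlations appear in those thresholds [10, 11]. Sums of squared quartet determinants and top-down spectral splitting appear in [12, 13], where pairwise similarities can be estimated. We use diagonal-deleted Gram matrices as in [14], inner products of independent averages as in [15], and level-by-level estimation of hidden variables as in [3, 5]. The lower bound combines a channel comparison in the style of [16] with Gaussian interpolation and quadratic replica coupling [17, 18, 19].

## 2 Preliminaries

### 2.1 Tree models with high-dimensional leaves

The tree is rooted, every internal node has two children, and the leaves are labeled $1,\dots,n$, with $n\ge4$. Each node $v$, leaves included, has a hidden state $\xi_v$, and the states form a Markov process down the tree. Leaf $i$ emits an observed vector $x_i\in\mathbb R^d$. Given all the states, these vectors are independent, and the law of $x_i$ depends only on $\xi_i$. To *recover the tree* is to find its labeled undirected topology, with the root suppressed, from iid copies of $(x_1,\dots,x_n)$.

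### 2.2 Assumptions on the distribution and the tree

Fix a constant $K\ge2$. Write $\sigma_r$ for the $r$-th largest singular value, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

**Condition 1 (Linear means, rank and non-redundancy).** For some $k\le K$ there are vectors $h_v=h_v(\xi_v)\in\mathbb R^k$ with $\mathbb E[h_vh_v^\top]=I$ such that
$$\mathbb E[h_v\mid\xi_u]=A_vh_u\quad(v\text{ a child of }u),\qquad \mathbb E[x_i\mid\xi_i]=U_ih_i .$$
The $k$ singular values of each $A_v$ and $U_i$ lie in $[1/K,K]$, and $|\det A_v|\le1-1/K$.

This is a quantitative form of the first three conditions of [6].

**Condition 2 (Noise).** We have $\mathbb E\exp(\|h_v\|^2/K)\le2$ and $\mathbb E[\|h_v-A_vh_u\|^2\mid\xi_u]\le K$. The noise $z_i=x_i-U_ih_i$ satisfies $\mathbb E[z_iz_i^\top\mid\xi_i]\preceq KI$. Either $\|z_i\|^2\le Kd$ almost surely, or $z_i$ is Gaussian and independent of the states.

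Linear-Gaussian trees and Gaussian mixtures are examples. So are models with $k+1$ hidden states in which each leaf emits a symbol $\omega\in\{1,\dots,d\}$ with probabilities $O(1/d)$. There $h_v$ is the centered and whitened indicator of the state, and $x_i$ is $\sqrt d$ times the indicator of $\omega$. Unknown means are removed by taking normalized differences of pairs of samples.

**Condition 3 (Balanced tree).** The tree is complete, with height $H=\log_2n$. For some $\theta\in(0,1)$, the product $A_{v_r}\cdots A_{v_1}$ along each downward path of $r$ edges has all its singular values in $[\theta^r/K,K\theta^r]$.

The matrices $A_v$ and $U_i$ are unknown and may differ between nodes. The algorithms know only $k$, $K$ and, under Condition 3, $\theta$.

Write $U_i=O_iD_i$, where $O_i$ has orthonormal columns and $D_i$ is $k\times k$. Define the signal $s_i=D_ih_i$ and the matrices $G_{ij}=\mathbb E[s_is_j^\top]$ and $\Gamma_{iv}=\mathbb E[s_ih_v^\top]$. For a set $S$ of leaves, let $G_S=(G_{ij})_{i,j\in S}$, and let $\Gamma_{Sv}$ stack the $\Gamma_{jv}$ for $j\in S$. Then
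$$\mathbb E[x_ix_j^\top]=O_iG_{ij}O_j^\top\ \ (i\ne j),\qquad G_{ij}=\Gamma_{iv}\Gamma_{jv}^\top\ \ (v\text{ on the path from }i\text{ to }j),\qquad \Gamma_{Sv}\Gamma_{Sv}^\top\preceq G_S. \tag{1}$$

Constants $c,C$, and those hidden in $\lesssim$, depend only on $K$ and $\theta$ unless stated otherwise. Let $\eta\in(0,1)$ be the allowed failure probability and $L=\ln(nd/\eta)$. "With high probability" means with failure probability $e^{-C'L}$, for any prescribed constant $C'$.

In the upper bounds we may assume bounded noise. Setting Gaussian noise to zero when $\|z_i\|^2>CLd$ preserves its mean and, with high probability, changes no sample. Padding with zeros then replaces $d$ by $CLd$, which affects only logarithmic factors.

Under Condition 3, let $r(i,j)$ be the height of the least common ancestor of $i$ and $j$, and let $T_\ell(i)=\{j:r(i,j)\le\ell\}$ be the clade of height $\ell$ containing $i$. Put
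$$t_\ell=\theta^{2\ell},\qquad\lambda_\ell=2^\ell t_\ell,\qquad\Lambda_\ell=2^\ell t_\ell^2=2^{a\ell}.$$
The singular values of $G_{ij}$ lie within a factor $K^4$ of $t_{r(i,j)}$. Given $S$, let $g_i$ stack the blocks $G_{ji}$ for $j\in S$. If $a>0$, summing over heights gives
$$\|g_i\|_F^2\lesssim\beta\Lambda_\ell,\qquad\|G_S\|_F\lesssim\beta\lambda_\ell\qquad\text{whenever }|S|\le\beta2^\ell,\ \beta\ge1. \tag{2}$$

## 3 Pooled quartet tests

We first record why an ordinary quartet test cannot help. The *Gaussian version* of a model has the same $A_v$ and $D_i$, jointly Gaussian hidden vectors, and noise $N(0,I_d)$. It has *random loadings* if the $k$ columns of each $O_i$ are independent, uniform, normalized sign vectors supported on disjoint blocks of $\lfloor d/k\rfloor$ coordinates.

**Proposition 1 (A few leaves look like noise).** In the Gaussian version with random loadings, the joint law of $N$ samples at any fixed $m$ leaves is within total variation $C\sqrt{mN/d+me^{-cN}}$ of pure noise.

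Our test compares two leaves $i,l$ through a large set $S$ of other leaves. It estimates
$$\operatorname{Res}_S(i,l)=\min_{\kappa\in\mathbb R^{k\times k}}\|g_i-g_l\kappa\|_F^2 .$$
For $k=1$, Lagrange's identity gives
$$\|g_l\|^2\operatorname{Res}_S(i,l)=\sum_{\{j,j'\}\subseteq S}(G_{ji}G_{j'l}-G_{jl}G_{j'i})^2 .$$
Thus the statistic pools the tetrad differences of all quartets formed by $i$, $l$ and two leaves of $S$.

A *batch* consists of $N$ samples, and $X_j\in\mathbb R^{N\times d}$ denotes its data at leaf $j$. The operator $\operatorname{off}$ sets the diagonal of a matrix to zero.

> **Algorithm 1: $\mathsf{Pool}(S,\ell)$.** Uses three independent batches and a small constant $\delta$.
>
> 1. From the first batch, form $\Omega_S=N^{-1}\sum_{j\in S}\operatorname{off}(X_jX_j^\top)$. Let $(\omega_r,\phi_r)$, $r\le p$, be its eigenpairs with $\omega_r\ge\delta\lambda_\ell$.
> 2. For a new sample, define $F\in\mathbb R^p$ by $F_r=(N\omega_r)^{-1/2}\sum_{j\in S}\langle X_j^\top\phi_r,x_j\rangle$.
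> 3. For $i\notin S$, let $\hat B_i$ and $\hat B_i'$ be the averages of $x_iF^\top$ over the second and third batches. Put $\hat M_i=\hat B_i^\top\hat B_i'$.
> 4. For $i,l\notin S$, set $\widehat{\operatorname{Res}}(i,l)=\operatorname{tr}((I-\hat P_l)\hat M_i)$, where $\hat P_l$ projects onto the top $k$ left singular vectors of $\hat M_l$.

### 3.1 Properties of the pooled test

Assume Conditions 1–3 and $a>0$. Proofs are in Appendix B.

**With exact second moments.** The residual separates near leaves from far ones.

**Lemma 1 (Exact residuals).** There are a constant $c_1>0$ and a constant integer $b\ge1$ such that, for $\ell\ge b$ and $i,l\notin S$:

- if $r(i,l)\le\ell-b$, then $\operatorname{Res}_S(i,l)\le c_1\Lambda_\ell$;
- if $r(i,l)>\ell$ and $S\supseteq T_\ell(i)\setminus\{i\}$, then $\operatorname{Res}_S(i,l)\ge3c_1\Lambda_\ell$.

**With samples.** The next two lemmas assume that $\delta$ is small enough and that, for a large enough $C$,
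$$L^C\big(d/\Lambda_\ell+\sqrt d/t_\ell\big)\le N\le d. \tag{3}$$

**Lemma 2 (Reliability).** Suppose $T_\ell(i)\subseteq\mathcal N\subseteq T_{\ell+b}(i)$, $l\in\mathcal N\setminus\{i\}$ and $S=\mathcal N\setminus\{i,l\}$. With probability at least $0.9$, $|\widehat{\operatorname{Res}}(i,l)-\operatorname{Res}_S(i,l)|<c_1\Lambda_\ell$.

**Weak directions.** A list of unit vectors *covers leaf $i$ at level $q$* if some $k$ of them form a matrix $W$ with $\sigma_k(O_i^\top W)^2\ge q$.

**Lemma 3 (Covering).** Fix $\beta\ge1$, and let the constants depend on it. Suppose $i\notin S$, $|S|\le\beta2^\ell$ and $|S\cap T_\ell(i)|\ge2^\ell/\beta$. With probability at least $0.9$, the normalized columns of $\hat B_i$ cover $i$ at level $cNt_\ell/(Ld)$.

## 4 The Spectral Recursive Pooling algorithm

The algorithm makes two passes. The first moves down from the root, shrinking a neighborhood of each leaf, and ends with a list of directions for that leaf. The second builds the tree upward from these lists.

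**Lemma 4 (From lists to the tree).** Assume Conditions 1–3 and $2\theta^2>1$. Suppose every leaf is covered at level $q$ by a given list of size $e^{O(L)}$. Then $L^C/q^2$ fresh samples suffice to recover the tree with high probability, in time polynomial in the sizes of the data and the lists.

> **Algorithm 2: Spectral Recursive Pooling.**
>
> 1. Let $m$ be the largest power of two not exceeding $\min\{n,d^{1/(1+2a)}\}$. Set $\ell=H$, and set $\mathcal N(i)=\{1,\dots,n\}$ for every $i$.
> 2. While $2^{\ell-b}\ge m$:
>    - Draw $CL$ fresh triples of batches.
>    - For every $i$ and $l\in\mathcal N(i)\setminus\{i\}$, run $\mathsf{Pool}(\mathcal N(i)\setminus\{i,l\},\ell)$ on each triple.
>    - Then delete from $\mathcal N(i)$ each $l$ whose median estimate exceeds $2c_1\Lambda_\ell$, and decrease $\ell$ by $b$.
> 3. Draw $CL$ fresh triples. For every $i$, run $\mathsf{Pool}(\mathcal N(i)\setminus\{i\},\ell)$ on each, and list the normalized columns of all the matrices $\hat B_i$.
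> 4. Return the tree given by Lemma 4.

**Theorem 1 (Balanced trees).** Assume Conditions 1–3 and $2\theta^2>1$. The tree can be recovered with probability at least $1-\eta$:

(a) in polynomial time from $L^Cd$ samples;

(b) if $a>0$, in polynomial time from $L^C\big(N_\star+\sqrt{d\,n^{1-a}}\big)$ samples;

(c) if the noise is Gaussian, from $L^CN_\star$ samples, for every $n$ and $d$.

The extra term in (b) is at most $N_\star$ when $n^{(1-a)(1+2a)}\le d$, and hence whenever $n\le d^{8/9}$. Part (c) replaces step 2 by an exhaustive search. We do not know whether polynomial time attains $N_\star$ for all $n$.

Pooling also works for trees of any shape, with no common rate of decay. Define
$$\underline\Lambda=\max_v\sum_j\sigma_k(\Gamma_{jv})^4,\qquad\overline\Lambda=\max_v\sum_j\sigma_1(\Gamma_{jv})^4,\qquad\gamma=\min_{i\ne j}\sigma_k(\mathbb E[h_ih_j^\top]),$$
where $v$ ranges over all nodes and $i,j$ over the leaves.

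**Theorem 2 (Arbitrary trees).** Assume Conditions 1 and 2, and $d\ge(n/\gamma)^C$. The tree can be recovered with probability at least $1-\eta$ from $L^Cd/\underline\Lambda$ samples, in time $2^{O(n)}(dL)^{O(1)}$.

So a single densely sampled region lowers the cost of learning the entire tree.

## 5 Lower bounds

Say that *$N$ samples are insufficient* for a model if, for every procedure, there is a relabeling of the leaves and a choice of the $O_i$ under which the procedure recovers the tree with probability less than $1/2$.

**Theorem 3.**

(a) Consider the Gaussian version of any model satisfying Condition 1. If $d\ge n^C$, then $cd/(\overline\Lambda\ln^{3/2}d)$ samples are insufficient.

(b) Consider the Gaussian model on a complete tree with $A_v=\theta I$ and $D_i=I$, where $0<\theta<1$. For all $n\ge4$ and $d\ge C$, $cN_\star/\ln^{3/2}d$ samples are insufficient.

Part (a) matches Theorem 2 when $\underline\Lambda$ and $\overline\Lambda$ are comparable, and the two are equal when $k=1$. For strongly anisotropic hidden vectors a gap remains. Part (b) matches Theorem 1. Its proof shows that the data say little more about the lowest branchings than scalar observations with signal-to-noise ratio $q\asymp Nt_\ell/d$ would. Up to logarithms, these are the observations that Algorithm 2 extracts.

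## Appendix A. Concentration of the pooled Gram matrix

We use the matrix Bernstein inequality [20]. Let $Y_j$ be independent centered matrices of dimension $e^{O(L)}$ with $\|Y_j\|\le R$, and let $\sigma^2$ bound the norms of $\sum\mathbb EY_jY_j^\top$ and $\sum\mathbb EY_j^\top Y_j$. Then $\|\sum Y_j\|\lesssim\sigma\sqrt L+RL$ with high probability. For $e^{O(L)}$ summands with second moments $e^{O(L)}$, it suffices that $\|Y_j\|\lesssim R$ with high probability, because truncation then changes the means negligibly.

**Lemma 5.** Assume Conditions 1 and 2, $|S|\le m$ and $N\le d$. Let $V=N^{-1/2}[X_jO_j]_{j\in S}$ and $\Xi=\Omega_S-VV^\top$. With probability at least $0.99$, $\|X_j\|^2\lesssim Ld$ for all $j$, and
$$\|\Xi\|+\|V^\top V-G_S\|_F\lesssim L^2\Big(\sqrt{md/N}+d/N+m/\sqrt N\Big). \tag{4}$$
If the noise is Gaussian and $mL\le N$, then with high probability (4) holds for all $S$ of size $m$ simultaneously.

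*Proof.* Let $Z_j=X_j(I-O_jO_j^\top)$ and $W_j=\operatorname{off}(Z_jZ_j^\top)$. Then
$$\Xi=N^{-1}\sum_{j\in S}W_j-\operatorname{diag}(VV^\top).$$
Condition on the hidden states. With high probability they satisfy $\|h_j\|^2\lesssim L$ in every sample.

The rows of all the $Z_j$ are now independent and centered. Matrix Bernstein applied to $Z_j^\top Z_j$ gives $\|Z_j\|^2\lesssim Ld$, and in the same way $\|X_j\|^2\lesssim Ld$. Each off-diagonal entry of $W_j^2$ is a sum of terms linear in some row, so $\mathbb EW_j^2$ is diagonal. Its entries are $O(Nd)$. A second application gives $\|\sum W_j\|\lesssim\sqrt{mNdL}+L^2d$.

A diagonal entry of $VV^\top$ equals $N^{-1}\sum_j\|O_j^\top x_j\|^2$ for one sample. The variables $\|O_j^\top z_j\|^2$ are independent, have means $O(1)$, and are at most $Kd$. So all these entries are $O(L(m+d)/N)$ with high probability.

Now remove the conditioning. Outside the diagonal blocks, the entries of $V^\top V-G_S$ are centered with variance $O(1/N)$. Inside those blocks they have mean $O(1)$ and variance $O(d/N)$. Markov's inequality completes (4).

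For Gaussian noise, the vectors $O_j^\top x_j$ are sub-Gaussian, so all their empirical second moments are within $O(\sqrt{L/N})$ of their means. This controls $V^\top V$ uniformly in $S$, and the diagonal of $VV^\top$ is uniformly $O(mL/N)$. Put $Z=[Z_j]_{j\in S}$. For a unit vector $\phi$, $\|Z^\top\phi\|^2$ is a weighted chi-square variable with at most $md$ weights, each at most $K$, and its law does not depend on $\phi$. Its deviation from its mean is $O(\sqrt{mdu}+u)$ with probability $1-2e^{-u}$. Take $u=C(N+mL)$ and a union bound over a $1/4$-net and the at most $n^m$ sets. Then $ZZ^\top$ is within $O(\sqrt{mdN})$ of a multiple of $I$, so $\|\operatorname{off}(ZZ^\top)\|\lesssim\sqrt{mdN}$. ∎

**Lemma 6.** Let $i,j$ be sibling leaves and $N\ge L^Cd$. With high probability, the top $k$ left singular vectors of $X_i^\top X_j/N$ cover $i$ at level $1/2$.

*Proof.* As in [6], matrix Bernstein bounds the estimation error by $O(\sqrt{Ld/N}+L^2d/N)$. Since $\sigma_k(G_{ij})\ge K^{-4}$, Wedin's perturbation theorem gives the claim. ∎

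## Appendix B. Analysis of the pooled test

We use the following consequence of Cramer's rule.

**Volume fact.** From a finite spanning set of $\mathbb R^k$, choose $k$ vectors forming a matrix $Y$ whose absolute determinant is at least half the largest possible. Every vector in the set is a combination of the columns of $Y$ with coefficients at most $2$ in absolute value. Hence any $p$ of the vectors form a matrix $Y'=YB$ with $\|B\|\le2\sqrt{kp}$, and $\sigma_k(Y)\ge\sigma_k(Y')/(2\sqrt{kp})$.

In particular, the normalized columns of a $d\times p$ matrix $\hat B$ cover leaf $i$ at level
$$\sigma_k(O_i^\top\hat B)^2/(4kp\|\hat B\|^2). \tag{5}$$

### B.1 Proof of Lemma 1

Suppose $r(i,l)>\ell$, and fix $\kappa$. All $j\in T_\ell(i)$ have the same $r(j,l)$, so the numbers $\|G_{jl}\kappa\|_F$ lie within a factor $K^8$ of one another. Put $u=\sqrt k\,t_\ell$. Either all these numbers are at least $2K^4u$, or all are at most $2K^{12}u$.

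Choose a constant integer $b_1$ with $\theta^{-2b_1}\ge4K^{16}$. Then $\|G_{ji}\|_F\le K^4u$ when $r(i,j)=\ell$, and $\|G_{ji}\|_F\ge4K^{12}u$ when $r(i,j)=\ell-b_1$. In either case at least $2^{\ell-b_1-1}$ leaves have $\|G_{ji}-G_{jl}\kappa\|_F\ge t_\ell$. This proves the second claim with $3c_1=2^{-b_1-1}$, provided $\ell>b_1$.

For the first claim, let $v$ be the least common ancestor of $i$ and $l$, and let $r=r(i,l)$. Take $\kappa=\Gamma_{lv}^{-\top}\Gamma_{iv}^\top$, which has norm at most $K^4$. By (1), $g_i-g_l\kappa$ vanishes outside $T_r(i)$. By (2), its squared norm is $O(\Lambda_r)$. Since $a>0$, this is at most $c_1\Lambda_\ell$ for $r\le\ell-b$, once $b>b_1$ is a large enough constant. ∎

### B.2 What the pooled features estimate

**Lemma 7.** Fix $\beta\ge1$ and $\varepsilon>0$. For small enough $\delta$ and then large enough $C$ in (3), the following holds for any $S$ with $|S|\le\beta2^\ell$ and any $i,l\notin S$. With probability at least $0.9$, $p=O(1)$ and there are $p\times k$ matrices $e_i,e_l$ such that, for $j,j'\in\{i,l\}$,
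$$\|e_j^\top e_{j'}-g_j^\top g_{j'}\|,\quad\|\hat M_j-e_je_j^\top\|_*,\quad\|O_j^\top\hat B_j-e_j^\top\|^2\ \le\ \varepsilon\Lambda_\ell,\qquad\|\hat B_j\|^2=O(Ld\lambda_\ell/N).$$
The implied constants may depend on $\beta$ and $\delta$.

*Proof.* Write $t,\lambda,\Lambda$ for $t_\ell,\lambda_\ell,\Lambda_\ell$. Note that $\lambda^2=2^\ell\Lambda$, and that (3) implies $\sqrt N\,t\ge L^C$ and $\Lambda\ge L^C$. By Lemma 5 we may therefore assume
$$\|\Xi\|+\|V^\top V-G_S\|_F\le\delta^2\lambda .$$
By Weyl's inequality, $VV^\top$ has at least $p$ eigenvalues above $\delta\lambda/2$. So (2) gives $p=O(\delta^{-2})$.

*The features capture $g_i$.* Define
$$J=[V^\top\phi_r/\sqrt{\omega_r}]_{r\le p},\qquad P=\sum_r\phi_r\phi_r^\top,\qquad\Pi=\sum_r\phi_r\phi_r^\top/\omega_r,\qquad Q=JJ^\top=V^\top\Pi V,$$
and $e_j=J^\top g_j$. Since $VV^\top=\Omega_S-\Xi$, we have $0\preceq Q\preceq2I$ and
$$(I-Q)V^\top V=V^\top(I-P)V+V^\top\Pi\,\Xi V .$$
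The first term has norm at most $\delta\lambda+\|\Xi\|$, and the second at most $\delta\|V\|^2$. Hence $\|(I-Q)G_S\|=O(\delta\lambda)$, with a constant independent of $\delta$.

Let $v$ be the ancestor of $i$ at height $\ell-b_2$. By (1) and (2), $g_i-\Gamma_{Sv}\Gamma_{iv}^\top$ is supported below $v$ and has squared norm $O(\Lambda_{\ell-b_2})$. Also $\|(I-Q)\Gamma_{Sv}\|^2\le\|(I-Q)G_S(I-Q)\|=O(\delta\lambda)$. Therefore
$$\|(I-Q)g_i\|^2=O\big(2^{-ab_2}+\delta\theta^{-2b_2}\big)\Lambda,$$
and the same holds for $l$. Choose the constant $b_2$ large and then $\delta$ small. Since $g_j^\top g_{j'}-e_j^\top e_{j'}=g_j^\top(I-Q)g_{j'}$, the first bound follows from (2).

*Sampling error.* Condition on the first batch, and write $F_r=\sum_j\langle w_j,x_j\rangle$. The vectors $O_j^\top w_j$ stack into the $r$-th column of $J$, so $\mathbb E[x_iF^\top]=O_ie_i^\top$. By Lemma 5 and (3),
$$\sum_j\|w_j\|^2=O\big(2^\ell Ld/(N\delta\lambda)\big)\le\lambda .$$
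Let $f=\sum_j\langle O_j^\top w_j,s_j\rangle$. Then $\mathbb Ef^2\le2\|G_S\|=O(\lambda)$ and $\mathbb Ef^4=O(n^2)$. Conditional independence gives
$$\mathbb E[F_r^2x_ix_i^\top]\preceq C\,\mathbb E[(f^2+\lambda)(\|h_i\|^2+1)]\,I\preceq O(L\lambda)\,I,$$
where the last step splits the expectation at $\|h_i\|^2=C'L$.

Each column of $\hat B_i$ thus has covariance at most $\sigma^2I$, with $\sigma^2=O(L\lambda/N)$. By independence of the batches, each entry of $\hat M_i-e_ie_i^\top$ is centered with variance $O(d\sigma^4+\Lambda\sigma^2)$. Moreover,
$$\mathbb E\|O_i^\top\hat B_i-e_i^\top\|_F^2=O(\sigma^2),\qquad\mathbb E\|\hat B_i\|_F^2=O(\Lambda+d\sigma^2)=O(Ld\lambda/N).$$
By (3), $\sqrt d\,\sigma^2=O(L^{1-C}\Lambda)$. Markov's inequality gives the remaining bounds for $i$ and for $l$. ∎

### B.3 Proofs of Lemmas 2 and 3

In Lemma 2, $S$ contains at least $2^\ell-2$ leaves $j$ with $r(j,l)\le\ell+b$, so $g_l^\top g_l\succeq c\Lambda_\ell I$. We have
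$$\operatorname{Res}_S(i,l)=\operatorname{tr}\big(g_i^\top g_i-g_i^\top g_l(g_l^\top g_l)^{-1}g_l^\top g_i\big).$$
By (2) and Lemma 7, replacing $g$ by $e$ changes this by $O(\varepsilon\Lambda_\ell)$. The result is $\operatorname{tr}((I-P_l)e_ie_i^\top)$, where $P_l$ projects onto the range of $e_l$. Wedin's theorem gives $\|\hat P_l-P_l\|=O(\varepsilon)$. The total error is $O(\varepsilon\Lambda_\ell)$, and we take $\varepsilon$ small.

In Lemma 3, $g_i^\top g_i\succeq K^{-8}\beta^{-1}\Lambda_\ell I$. For small $\varepsilon$, Lemma 7 gives $\sigma_k(O_i^\top\hat B_i)^2\gtrsim\Lambda_\ell$. Apply (5), using $\Lambda_\ell/\lambda_\ell=t_\ell$. ∎

## Appendix C. Analysis of Spectral Recursive Pooling

### C.1 Overview

We first turn lists of directions into determinant weights like those of [6]. These start the upward pass, which proves Lemma 4. Theorems 1 and 2 then reduce to producing the lists.

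### C.2 Determinant weights

Let $\operatorname{vol}_i$ be the largest value of $|\det(O_i^\top W)|$ over $k$-tuples $W$ from the list of leaf $i$.

**Lemma 8.** Assume Conditions 1 and 2. Suppose all leaves are covered at level $q$ by lists of size at most $e^{L'}$, and let $0<\varepsilon<1$. From $O((L+L')/(\varepsilon q)^2)$ samples one can compute estimates $\hat M(W,W')$ of $W^\top\mathbb E[x_ix_j^\top]W'$ such that, with high probability, for all $i\ne j$ and all $k$-tuples from their lists,
$$\big|\det\hat M(W,W')-\det(O_i^\top W)\det(O_j^\top W')\det G_{ij}\big|\lesssim\varepsilon\operatorname{vol}_i\operatorname{vol}_j .$$
In particular,
$$\operatorname{wt}_{ij}:=\max_{W,W'}|\det\hat M(W,W')|=\operatorname{vol}_i\operatorname{vol}_j\big(|\det G_{ij}|+O(\varepsilon)\big).$$

*Proof.* Each product $\langle w,x_i\rangle\langle w',x_j\rangle$ has variance $O(1)$, so medians of means estimate all the entries to within $\varepsilon q$.

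Let $Y_i=O_i^\top W$ for a tuple attaining $\operatorname{vol}_i$. By the volume fact, $\sigma_k(Y_i)\gtrsim\sqrt q$, and each target matrix has the form $B^\top Y_i^\top G_{ij}Y_jB'$ with $B,B'$ bounded. Norms of exterior powers are submultiplicative, so its minors of order $k-r$ are $O(\operatorname{vol}_i\operatorname{vol}_j/q^r)$. In the expansion of the perturbed determinant, these multiply minors of the error, which are $O((\varepsilon q)^r)$. Sum over $r\ge1$. ∎

### C.3 Proof of Lemma 4

We use a matching rule. Suppose the nodes at one height have nonnegative pair weights $\alpha_u\alpha_v(\rho_{uv}\pm\varepsilon)$, where the $\alpha_u>0$ are unknown, $\rho_{uv}=1$ for siblings, and $\rho_{uv}\le1-1/K$ otherwise. The product of the $\alpha_u$ is the same for every perfect matching. So if $2\varepsilon<1/K$, the sibling matching uniquely maximizes the product of the weights, and it can be found in polynomial time.

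Now $|\det G_{ij}|$ equals $|\det D_i\det D_j|$ times the product of $|\det A_v|$ along the path. Hence Lemma 8, with a small constant $\varepsilon$, identifies the sibling leaves. The tuple $W_i$ attaining the weight between $i$ and its sibling has $|\det(O_i^\top W_i)|\ge\operatorname{vol}_i/2$. By the volume fact, $\sigma_k(O_i^\top W_i)^2\gtrsim q$. Put $y_i=W_i^\top x_i$.

At each height we maintain, for every node $v$, a vector $y_v\in\mathbb R^k$ that is linear in the observations below $v$. For some unknown invertible matrix $\Psi_v$, the vector $\tilde y_v=\Psi_v^{-1}y_v$ satisfies
$$\mathbb E[\tilde y_v\mid\xi_v]=h_v,\qquad\mathbb E[\|\tilde y_v-h_v\|^2\mid\xi_v]\le C/q. \tag{6}$$
This holds at the leaves. Fresh samples are used at each height.

By (6), $\mathbb E\|\tilde y_u\tilde y_v^\top\|_F^2\lesssim q^{-2}$ for $u\ne v$. Form $CL$ independent averages of $y_uy_v^\top$, each over $C/(\varepsilon q)^2$ samples, where now $\varepsilon=c/H$. With high probability, more than a fraction $k^2/(k^2+1)$ of them lie in the convex set
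$$\{\Psi_u(\mathbb E[h_uh_v^\top]+\Delta)\Psi_v^\top:\|\Delta\|\le\varepsilon\}.$$
Let $\hat M_{uv}$ be a centerpoint of the averages, that is, a point in every closed half-space containing more than that fraction of them. It exists by Helly's theorem and can be computed in polynomial time for fixed $k$. It lies in the same convex set.

The matching rule applied to $|\det\hat M_{uv}|$ finds the siblings. If there are only four nodes, we are done. Otherwise, apply the rule again to one representative of each sibling pair. This finds, for siblings $u,v$ with parent $p$, a node $w$ whose parent is the sibling of $p$. Set
$$y_p=y_u+\hat M_{uw}\hat M_{vw}^{-1}y_v .$$
We have $\mathbb E[h_uh_w^\top]=A_uR$ and $\mathbb E[h_vh_w^\top]=A_vR$ for a matrix $R$ with $\sigma_k(R)\gtrsim1$. Therefore
$$y_p=\Psi_uA_u\big(A_u^{-1}\tilde y_u+(I+O(\varepsilon))A_v^{-1}\tilde y_v\big).$$
Normalizing gives $\tilde y_p=B_u\tilde y_u+B_v\tilde y_v$, where $B_uA_u+B_vA_v=I$, $B_u=\frac12A_u^{-1}+O(\varepsilon)$, and likewise for $v$. Thus
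$$\tilde y_p-h_p=\sum_{u\text{ child of }p}B_u\big[(\tilde y_u-h_u)+(h_u-A_uh_p)\big].$$

Unroll this identity down to the leaves. The resulting terms are orthogonal given $\xi_p$. Expand a product of $r$ consecutive matrices $B$ in its perturbations, and apply Condition 3 to each unperturbed stretch. This bounds its norm by $K(2\theta)^{-r}(1+C\varepsilon)^r\lesssim(2\theta)^{-r}$. If $p$ has height $\ell$, the conditional mean square error is at most
$$C\sum_{r\le\ell}(2\theta^2)^{-r}+C(2\theta^2)^{-\ell}/q .$$
Since $2\theta^2>1$, this proves (6) with a constant independent of the height. In total we use $O(H^3L/q^2)$ samples. ∎

### C.4 Proof of Theorem 1

**(a)** For each $i$, list the top $k$ left singular vectors of $X_i^\top X_j$ for all $j\ne i$. Apply Lemmas 6 and 4.

**(b)** With $m$ as in Algorithm 2, we have $N_\star\asymp d/m^a$. Use batches of size $N=\lceil L^C(d/m^a+\sqrt{dn^{1-a}})\rceil$. If $N>d$, part (a) already gives the claim. Otherwise (3) holds at every height visited, because $t_H^{-2}=n^{1-a}$.

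By Lemmas 1 and 2 and a Chernoff bound for the medians, step 2 maintains $T_\ell(i)\subseteq\mathcal N(i)\subseteq T_{\ell+b}(i)$ for all $i$ with high probability. It stops with $2^\ell\asymp m$. By Lemma 3, the lists then cover every leaf at a level $q$ with
$$q^{-2}\lesssim\frac{L^2d^2}{N^2t_\ell^2}\lesssim m^{1+a}\le d/m^a .$$
Lemma 4 completes the proof.

**(c)** By (a), we may assume that $a>0$ and that $N=\lceil L^Cd/m^a\rceil$ is at most $d$. Put $\ell=\log_2m$. Since $m^{1+a}\le d$, both (3) and $mL\le N$ hold for large $C$.

Using one batch, call a set $S$ of $m$ leaves *heavy* if the top eigenvalue of $\Omega_S$ is at least $K^{-4}\lambda_\ell/2$. By (1), a clade of height $\ell$ has $\|G_S\|\ge K^{-4}\lambda_\ell$. The uniform part of Lemma 5 shows that every such clade is heavy, and that every heavy set has $\|G_S\|\ge K^{-4}\lambda_\ell/4$.

A heavy set therefore contains a leaf $i$ with $\sum_{j\in S}\|G_{ij}\|\gtrsim\lambda_\ell$. Leaves with $r(i,j)\le\ell-b_3$ contribute $O(\lambda_{\ell-b_3})$ to this sum, and those with $r(i,j)>\ell+b_3$ contribute $O(mt_{\ell+b_3})$. For a large constant $b_3$, they account for less than half of it. Each remaining term is $O(t_\ell)$, and the remaining leaves lie in at most $2^{b_3}$ clades of height $\ell$. So every heavy set has at least $\zeta m$ leaves in one such clade, for a constant $\zeta\in(0,1)$.

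Choose a maximal family $\mathcal F$ of heavy sets whose pairwise intersections have fewer than $\zeta^2m/4$ leaves. If $r=\lceil2/\zeta\rceil$ members each had $\zeta m$ leaves in the same clade, that clade would have at least $r\zeta m-\binom r2\zeta^2m/4>m$ leaves. Hence $|\mathcal F|=O(n)$. By maximality, every clade of height $\ell$ shares at least $\zeta^2m/4$ leaves with some member of $\mathcal F$.

For every $i$ and every $S\in\mathcal F$, run $\mathsf{Pool}(S\setminus\{i\},\ell)$ on $CL$ fresh triples, and list the normalized columns of $\hat B_i$. Lemma 3 gives the same covering level as in (b), and Lemma 4 applies. ∎

### C.5 Proof of Theorem 2

Note that $1\lesssim\underline\Lambda\lesssim n$. Take $N=\lceil L^Cd/\underline\Lambda\rceil$. The hypothesis on $d$ lets us assume that $N/L^C$ exceeds any fixed power of $n/\gamma$.

*Covering one leaf.* If $N>d$, enlarge the batches to $L^Cd$ if necessary and list singular vectors for all pairs, as in Lemma 6. Some pair of leaves are siblings, so some leaf is covered.

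Suppose $N\le d$. For every set $S$ and every $j\in S$, list the normalized vectors $X_j^\top\phi$, where $\phi$ ranges over the top $kn$ eigenvectors of $\Omega_S$. Repeat this on $CL$ batches.

Let $v$ attain $\underline\Lambda$. Discard the leaves with $\sigma_k(\Gamma_{jv})^4<\underline\Lambda/(2n)$, and divide the rest into dyadic classes. This yields $t\gtrsim n^{-1/2}$ and a set $S$, of size $m$, with $\sigma_k(\Gamma_{jv})^2\ge t$ on $S$ and $mt^2\gtrsim\underline\Lambda/L$. Put $\delta=1/(4k^2)$. By Lemma 5, with high probability some batch has $\|X_j\|^2\lesssim Ld$ and makes the left side of (4) less than $\delta mt$.

For that batch, let $P$ project onto the eigenvectors of $\Omega_S$ with eigenvalue at least $\delta mt$. There are at most $km$ of them. As in Lemma 7, $\|V^\top(I-P)V\|\le\delta mt+\|\Xi\|$, so
$$V^\top PV\succeq\Gamma_{Sv}\Gamma_{Sv}^\top-2\delta mt\,I. \tag{7}$$
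We claim that some block $V_j=X_jO_j/\sqrt N$ has $\sigma_k(PV_j)^2\ge\delta t$. Otherwise, choose unit vectors $u_j$ with $\|PV_ju_j\|^2<\delta t$. Each $\Gamma_{jv}^\top u_j$ has norm at least $\sqrt t$. So we can choose the signs of the $u_j$ to make one coordinate of $\sum_j\Gamma_{jv}^\top u_j$ at least $m\sqrt t/k$. Evaluating (7) at $(u_j)_{j\in S}$ gives $\delta m^2t\ge m^2t/k^2-2\delta m^2t$, a contradiction. By (5), this leaf $j$ is covered at a level $q_0\gtrsim Nt/(Ldn)\ge n^{-O(1)}$.

*Covering every leaf.* For each vector $w$ listed so far at any leaf $j$, and each $i\ne j$, add to the list of $i$ the normalized average of $x_i\langle w,x_j\rangle$ over a fresh batch. Repeat this on $CL$ batches. For a tuple $W$ covering $j$, these averages form a matrix $\hat B$ with mean $B=O_iG_{ij}O_j^\top W$, and
$$\sigma_k(O_i^\top B)^2\gtrsim\gamma^2q_0,\qquad\mathbb E\|O_i^\top(\hat B-B)\|_F^2\lesssim1/N,\qquad\mathbb E\|\hat B\|_F^2\lesssim1+d/N\lesssim n .$$
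By Markov's inequality and (5), with high probability every leaf is covered at a level $q=(\gamma/n)^{O(1)}$.

*Recovering the tree.* Apply Lemma 8 with $L'=O(n+L)$ and $\varepsilon=c\gamma^k$. This takes $L(n/\gamma)^{O(1)}\le N$ samples and determines every $\operatorname{vol}_i\operatorname{vol}_j|\det G_{ij}|$ to a small constant relative error. For the three pairings of a quartet, the products of these quantities contain the same leaf factors. Each wrong pairing has an additional factor of at most $(1-1/K)^2$. So the largest product of weights identifies every quartet, and the quartets determine the tree. ∎

## Appendix D. Analysis of the lower bounds

With random loadings, a leaf splits into $k$ leaves with scalar signals in dimension $\lfloor d/k\rfloor$. It therefore suffices to study $m$ scalar signals of variance at most $K^2$. In this appendix, $s_j\in\mathbb R^N$ holds the $N$ values of signal $j$. Given the signals, the $d$ columns of $X_j$ are independent copies of
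$$\pm s_j/\sqrt d+N(0,I_N), \tag{8}$$
with a uniform sign. Let $\mathbb E_0$ denote expectation under pure noise. The likelihood ratio $\mathcal L_s$ of one column satisfies
$$\mathcal L_s\ge e^{-\|s\|^2/(2d)},\qquad\mathbb E_0[\mathcal L_s\mathcal L_{s'}]=\cosh(\langle s,s'\rangle/d). \tag{9}$$

### D.1 Proof of Proposition 1

The event that all $\|s_j\|^2\le2K^2N$ has probability at least $1-me^{-cN}$. Let $\mathcal L$ be the contribution of this event to the likelihood ratio of the data. By (9), the bound $\cosh u\le e^{u^2/2}$ and Hölder's inequality,
$$\mathbb E_0\mathcal L^2\le\max_j\mathbb E\Big[e^{m\langle s_j,s_j'\rangle^2/(2d)};\ \|s_j\|^2\le2K^2N\Big]\le(1-2K^4mN/d)^{-1/2},$$
where $s'$ is an independent copy of $s$. We may assume $mN/d$ is small. Then $\mathbb E_0(\mathcal L-1)^2\lesssim mN/d+me^{-cN}$, and the claim follows. ∎

### D.2 Comparison with a matrix channel

Let $\mathsf V$ be the channel (8). Let $\mathsf W$ be the channel $s\mapsto(3/d)ss^\top+W$, where $W$ has iid standard normal entries.

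**Lemma 9.** For all distributions $P,Q$ on $\{s:\|s\|^2\le d/3\}$,
$$\mathrm{KL}(P\mathsf V\,\|\,Q\mathsf V)\le\mathrm{KL}(P\mathsf W\,\|\,Q\mathsf W).$$

*Proof.* Since $\mathrm{KL}(P\|Q)=\int_0^1\chi^2(P\,\|\,(1-u)P+uQ)\,du/u$, it suffices to prove the inequality for $\chi^2$. Put $b_r=d^{-2r}\|\int s^{\otimes2r}d(P-Q)\|^2$, so that $b_0=0$. By (9),
$$\chi^2(P\mathsf V\|Q\mathsf V)\le e^{1/6}\sum_rb_r/(2r)! .$$
For the matrix channel, define
$$f_\rho(Y)=\int\exp\Big(\frac{\rho\,s^\top Ys}d-\frac{\rho^2\|s\|^4}{2d^2}\Big)\,d(P-Q)(s),\qquad\Sigma=\sum_r\frac{3^rb_r}{r!}.$$
Then $\mathbb E_0[f_\rho f_{\rho'}]=\sum_r(\rho\rho')^rb_r/r!$. In particular, the means of $f_1$ under $P\mathsf W$ and $Q\mathsf W$ differ by $\mathbb E_0[f_1f_3]=\Sigma$.

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps $f_{\sqrt3}$ to $f_1$, and it is a contraction from $L^2$ to $L^4$ [21]. Hence $\|f_1\|_4^2\le\Sigma$. The likelihood ratio of $Q\mathsf W$ has $L^2$ norm at most $e^{1/2}$, so $\mathbb E_{Q\mathsf W}f_1^2\le e^{1/2}\Sigma$. By Cauchy–Schwarz, $\chi^2(P\mathsf W\|Q\mathsf W)\ge e^{-1/2}\Sigma$. This dominates the earlier bound term by term, because $3e^{-1/2}>e^{1/6}$. ∎

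### D.3 An information bound

Let $\pi$ be a random relabeling of $m$ centered Gaussian signals with covariance $G$, and let $G_\pi$ be the relabeled covariance. We consider two cases.

- **Nothing is revealed.** Set $\tau=0$ and let $g$ be empty.
- **A root is revealed.** The signals are the leaves of a clade of height $\ell$ with all edge correlations $\theta$, and $g$ consists of the $N$ values at its root. Set $\tau=t_\ell$.

In both cases, given $g$ and $\pi$, each sample has covariance $G_\pi^0=G_\pi-\tau\mathbf1\mathbf1^\top$ and a mean that does not depend on $\pi$. Write $\circ$ for the entrywise product, and put $\Lambda'=\max\{1,\|G\circ G\|\}$.

**Lemma 10.** If $N\ge\max\{m,C\ln d\}$ and $N\Lambda'\sqrt{\ln d}\le cd$, then
$$I(\pi;X\mid g)\lesssim\frac{mN}d+\frac{N^3\tau^2}{d^2}\max_{\pi,\pi'}\|G_\pi-G_{\pi'}\|_F^2,$$
where the maximum is over the support of $\pi$.

*Proof.* Call the signals *typical* if $|\langle s_j,s_l\rangle/N-(G_\pi)_{jl}|\le C\sqrt{\ln d/N}$ for all $j,l$. This fails with probability at most $d^{-4}$. Typical signals satisfy $\|s_j\|^2\le d/3$.

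*Step 1: pass to the matrix channel.* Condition on typicality, and replace the columns (8) by outputs of $\mathsf W$, one at a time. Given all the other observations, the information that one observation carries about $\pi$ is an average of divergences of the form in Lemma 9. So no replacement decreases the information. For each $j$, the $d$ new outputs have the sufficient statistic
$$Y_j=\sqrt\mu\,s_js_j^\top+W_j,\qquad\mu=9/d .$$
Imposing and then removing the conditioning costs at most twice the entropy of the typicality indicator, plus $d^{-4}\ln m!$. Hence $I(\pi;X\mid g)\le I(\pi;Y\mid g)+O(m/d)$.

*Step 2: choose a scalar channel.* Let $y_j=\sqrt q\,s_j+w_j$, with $w_j\sim N(0,I_N)$. Let $T(q)$ be the second moment of the posterior mean of one coordinate of $s_j$, given $(y,g,\pi)$. We need $t$ and $q$ with
$$q=2\mu Nt,\qquad t=T(q),\qquad0\le t\le2\tau. \tag{10}$$
If $\tau=0$, take $t=q=0$. Otherwise, by symmetry $T(q)$ depends on neither $j$ nor $\pi$. Since $0\le G^0_{jl}\le G_{jl}$ and $G\circ G$ has constant row sums,
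$$T(q)=\tau+q\big[G^0(I+qG^0)^{-1}G^0\big]_{jj}\le\tau+q\Lambda' .$$
As $2\mu N\Lambda'\le1/2$, the continuous map $t\mapsto T(2\mu Nt)$ sends $[0,2\tau]$ into itself. A fixed point gives (10).

*Step 3: interpolate between the two channels.* Let $s^*$ be the true signals. For a prior $\nu$ and $u\in[0,1]$, define $\Phi_\nu(u)=\mathbb E_{W,w}\ln\int e^{\mathcal H_u(s)}d\nu(s)$, where
$$\mathcal H_u(s)=\sum_j\Big[\sqrt{u\mu}\,s_j^\top W_js_j+u\mu\langle s_j,s_j^*\rangle^2-\tfrac{u\mu}2\|s_j\|^4+\sqrt{(1-u)q}\,\langle w_j,s_j\rangle+(1-u)q\langle s_j,s_j^*\rangle-\tfrac{(1-u)q}2\|s_j\|^2\Big].$$
Let $\nu_\pi$ be the law of the signals given $(g,\pi)$, and $\bar\nu$ their law given $g$. Since $\mathcal H_u$ is a log-likelihood ratio, $\mathbb E[\Phi_{\nu_\pi}(u)-\Phi_{\bar\nu}(u)]$ equals $I(\pi;Y\mid g)$ at $u=1$ and $I(\pi;y\mid g)$ at $u=0$.

Put $\mathcal D(s,s')=\sum_j(\langle s_j,s_j'\rangle-Nt)^2$ and $\kappa=m\mu N^2t^2/2$. Let $\langle\cdot\rangle_u$ denote expectation over independent draws $s^1,s^2$ from the measure proportional to $e^{\mathcal H_u}d\nu$. Gaussian integration by parts, followed by completing the square using $q=2\mu Nt$, gives
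$$\Phi_\nu'(u)=\mu\,\mathbb E_{W,w}\langle\mathcal D(s^1,s^*)\rangle_u-\tfrac\mu2\,\mathbb E_{W,w}\langle\mathcal D(s^1,s^2)\rangle_u-\kappa. \tag{11}$$

For $\nu=\bar\nu$, this measure is the posterior. So $(s^1,s^*)$ and $(s^1,s^2)$ have the same law once $s^*$ is averaged out, and
$$\mathbb E\Phi_{\bar\nu}(1)\ge\mathbb E\Phi_{\bar\nu}(0)-\kappa. \tag{12}$$

For $\nu=\nu_\pi$, fix $s^*$ and add $(1-u)\mu\mathcal D(s,s^*)$ to $\mathcal H_u$. This cancels the first term of (11), so the derivative is at most $-\kappa$. Therefore
$$\Phi_{\nu_\pi}(1)\le\Phi_{\nu_\pi}(0)-\kappa+\mathbb E_w\ln\big\langle e^{\mu\mathcal D(s^1,s^*)}\big\rangle_0. \tag{13}$$
To justify this computation, restrict $\nu_\pi$ to a ball and pass to the limit by monotone convergence.

*Step 4: bound the last term of (13).* Under $\langle\cdot\rangle_0$, the samples are independent Gaussian vectors with a common covariance that is at most $G_\pi$. Hence $(\langle s_j^1,s_j^*\rangle-Nt)_j$ is Gaussian. Call its mean $\alpha$ and its covariance $R$. By the Schur product theorem, $R\preceq(\langle s_j^*,s_l^*\rangle)_{jl}\circ G_\pi$. For typical $s^*$, using $\|G\|_F^2\le m\Lambda'$ and $m\le N$,
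$$\|R\|\le N\Lambda'+C\sqrt{N\ln d}\,\|G\|_F\lesssim N\Lambda'\sqrt{\ln d}.$$
So $\mu\|R\|\le1/4$, and
$$\ln\langle e^{\mu\mathcal D}\rangle_0=-\tfrac12\ln\det(I-2\mu R)+\mu\,\alpha^\top(I-2\mu R)^{-1}\alpha\le2\mu\langle\mathcal D\rangle_0 .$$
Averaged over $g$, $s^*$ and $w$, the overlap $\langle s_j^1,s_j^*\rangle$ is a sum of $N$ iid terms. They have variance $O(1)$, and by (10) they have mean $t$. Hence $\mathbb E\langle\mathcal D\rangle_0\lesssim mN$.

For atypical $s^*$, use instead the bounds
$$\Phi_{\nu_\pi}(1)\le\tfrac\mu2\sum_j\|s_j^*\|^4,\qquad\Phi_{\nu_\pi}(0)\ge-\tfrac q2\int\|s-s^*\|^2d\nu_\pi(s).$$
The first is nonnegativity of relative entropy, and the second is Jensen's inequality. These bounds and $\kappa$ have $L^2$ norm $O(mN)$, so atypical signals contribute $O(mN/d^2)$. Subtracting (12) from the average of (13) now gives
$$I(\pi;Y\mid g)\le I(\pi;y\mid g)+O(mN/d).$$

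*Step 5: the scalar channel.* Two Gaussians with equal means and covariances $\Sigma,\Sigma'\succeq I$ have symmetrized divergence at most $\frac12\|\Sigma-\Sigma'\|_F^2$. By convexity,
$$I(\pi;y\mid g)\le\tfrac12Nq^2\max_{\pi,\pi'}\|G_\pi-G_{\pi'}\|_F^2 .$$
Finally, $q\le36N\tau/d$ by (10). ∎

### D.4 Proof of Theorem 3

Use random loadings, and let $N$ be the stated bound rounded down. We use Fano's inequality in the following form. If the topology is uniform on $M\ge3$ possibilities and is recovered with probability at least $1/2$, then its mutual information with the data is at least $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(1/M))\gtrsim\ln M$.

**(a)** Recursively remove centroids from the tree. This takes $O(\ln n)$ rounds. For leaves $j,l$, let $v$ be the first node removed from the path between them. By (1), each entry of $G_{jl}$ has square at most $\|\Gamma_{jv}\|^2\|\Gamma_{lv}\|^2$. The entries of $G\circ G$ assigned to one round are therefore dominated by a block-diagonal matrix whose blocks have rank one and norm at most $k\overline\Lambda$. Hence $\|G\circ G\|\lesssim\overline\Lambda\ln n$.

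Let $\pi$ be a uniform relabeling of the leaves. Since $d\ge n^C$, Lemma 10 applies with $m=kn$ and $\tau=0$, and gives $I(\pi;X)\lesssim nN/d$. The tree has at most $6\cdot2^n$ automorphisms, so $M\ge\max\{3,n!/(6\cdot2^n)\}$ and $\ln M\gtrsim n$. For small $c$, this contradicts recovery with probability $1/2$.

**(b)** Given the labeling, the $k$ coordinates are independent copies of the scalar model. They multiply the information bound by at most $k$, so we may take $k=1$.

Let $m=2^\ell$ be the largest power of two not exceeding $\min\{n,d^{1/(1+2a)}\}$ if $a>0$, and not exceeding $\min\{n,N\}$ if $a\le0$. For large $d$ we have $4\le m\le N$. Fix a clade of height $\ell$. In each of its $m/4$ subclades of height two, choose one of the three pairings independently and uniformly, and keep all other labels fixed. Then $M=3^{m/4}$ and $\|G_\pi-G_{\pi'}\|_F^2\le3m$.

If $m=n$, reveal nothing. Otherwise, reveal the values $g$ at the root of the clade. Given $g$, the data outside the clade are independent of $\pi$ and of the data inside it.

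The norm $\|G\circ G\|=1+\frac12\sum_{r=1}^\ell(2\theta^4)^r$ is $O(m^a)$ if $a>0$, and $O(\ln d)$ if $a\le0$. So Lemma 10 applies, and
$$\frac{I(\pi;X\mid g)}m\lesssim\frac Nd+\frac{N^3\tau^2}{d^2}.$$
If $m=n$, then $\tau=0$. Otherwise $\tau^2=m^{a-1}$, and there are two cases.

- For $a>0$, we have $m^{1+2a}\asymp d$ and $N\lesssim cd/m^a$, so the last term is $O(c^3)$.
- For $a\le0$, we have $\tau^2\le1/m\le2/N$, so the last term is $O(c^2)$.

In every case $I(\pi;X\mid g)=O(cm)$, while $\ln M\gtrsim m$. For small $c$, Fano's inequality rules out recovery with probability $1/2$. ∎
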